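# Robust Satisfiability of Bounded Transcendental Systems under Sparsity-Preserving Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness results for satisfiability certificates in real arithmetic with exp, sin and cos assume robustness: satisfiability must survive small continuous perturbations. The usual definition lets a perturbation introduce new variables into an equation. We study *sparse* perturbations, which may not, for bounded systems of equations and non-strict inequalities.

Our main result is that robustness in this sense is no restriction. Every such system can be effectively transformed into an equisatisfiable one that, if satisfiable, survives all sparse perturbations below an absolute constant. Hence certifying all sparse-robustly satisfiable systems is equivalent to deciding all bounded systems. In the polynomial case, short, efficiently checkable certificates exist for them if and only if $\mathsf{NP}=\exists\mathbb R$.

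We also determine exactly the patterns of variable occurrences for which the two notions of robustness agree on all continuous systems. Finally, we show that sparse-robust satisfiability is not semi-decidable for polynomial systems with as many equations as variables and additional inequalities.

## 1 Introduction

A solver for satisfiability modulo theories normally supports the answer `sat` with a satisfying assignment. In non-linear transcendental arithmetic ($\mathcal{NTA}$) such an assignment is hard to write down and to check. Lipparini and Ratschan [14] therefore proposed certificates built from interval arithmetic and the topological degree, and asked which satisfiable formulas have one.

Their method uses two kinds of information. One is numerical, and its reach is measured by robustness. The other is structural: the bipartite graph that records which variable occurs in which equation. The definition of robustness ignores this graph, since it allows an equation in $x$ and $z$ to be perturbed by a function of $y$. Yet any certificate checker can see that $y$ does not occur. So the natural limit for numerical certificates is robustness under perturbations that respect the graph.

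For bounded systems of equations and non-strict inequalities, we

- transform every $\mathcal{NTA}$ system into an equisatisfiable one that, if satisfiable, tolerates all sparse perturbations of a fixed size (Theorem 1),
- give a matching condition on the graph that is necessary and sufficient for the two notions of robustness to agree on all continuous systems, when there is no over-constrained subsystem (Theorem 2), and
- prove that sparse-robust satisfiability of square polynomial systems with inequalities is not semi-decidable (Theorem 3).

The first result is the main one. Robustness is usually assumed in order to avoid questions of exact equality, such as double roots or identities between transcendental constants. Theorem 1 shows that every such question can be posed by a sparse-robust system. The third result contrasts with ordinary robustness, which the degree test recognizes for all square systems [8].

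**Content.** Section 2 collects background. Section 3 defines sparse robustness and states the main theorem. Section 4 outlines its proof and Section 5 gives the details. Section 6 compares the two notions of robustness. Sections 7 and 8 contain related work and conclusions.

## 2 Preliminaries

**Systems.** An $\mathcal{NTA}$ term is built from variables and rational constants by $+$, $\cdot$, $\exp$, $\sin$ and $\cos$. A *system* is a conjunction
$$f_1=0\wedge\dots\wedge f_n=0\wedge g_1\le0\wedge\dots\wedge g_l\le0$$
whose $m$ variables range over a compact box with rational endpoints. So all systems are bounded. A system is *square* if $m=n$. We speak of polynomial, $\mathcal{NTA}$ or continuous systems according to the left-hand sides. In a continuous system, each function comes with a declared set of variables and depends only on those.

By compactness, an unsatisfiable system stays unsatisfiable when its functions change slightly. For $\mathcal{NTA}$ systems, interval arithmetic on a fine enough grid detects unsatisfiability.

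**Patterns.** Let $V$ be the set of all variables and $S_j\subseteq V$ the set of variables of $f_j$. The *pattern* of the system is $(V;S_1,\dots,S_n)$. For a set $J$ of equations put $N(J)=\bigcup_{j\in J}S_j$. The pattern has the *Hall property* if $|N(J)|\ge|J|$ for all $J$. Equivalently, the Dulmage–Mendelsohn decomposition [4] has no over-constrained part. In that case a matching covers all equations, so generic linear forms with this pattern are linearly independent.

**Topological degree.** For a bounded open $\Omega\subseteq\mathbb R^n$ and a continuous $F:\overline\Omega\to\mathbb R^n$ without zeros on $\partial\Omega$, we write $\deg(F,\Omega)$ for the degree at $0$. We use these standard facts [6,17]:

- A non-zero degree implies a zero.
- The degree is additive in $\Omega$, and invariant under homotopies without zeros on $\partial\Omega$.
- An invertible linear map has degree $\pm1$ around $0$, and $\deg(-F,\Omega)=(-1)^n\deg(F,\Omega)$.
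- A map $S^r\to S^r$ of degree zero is null-homotopic (Hopf's theorem).

**Robustness.** A *perturbation* of a system $\phi$ replaces each left-hand side by a continuous function on the box. Its *size* is the largest sup-norm of a difference. The *margin* $\operatorname{rob}(\phi)$ is the infimum of the sizes of unsatisfiable perturbations, and $\phi$ is *robustly sat* if $\operatorname{rob}(\phi)>0$. On square $\mathcal{NTA}$ systems, the degree-based algorithm of [8, Theorem 1 and Section 3] answers `sat` exactly on the robustly sat ones.

**Hard problems.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the real field. Satisfiability of constraints $x=1$, $x+y=z$, $xy=1$ over $[\frac12,2]$ is $\exists\mathbb R$-complete [1]. This problem is called ETR-INV. The set of polynomial equations without integer solutions is not recursively enumerable [16].

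## 3 Goal

**Definition 1.** A perturbation is *sparse* if each new function depends only on the variables of the function it replaces. The *sparse margin* $\operatorname{rob}_s(\phi)$ is the infimum of the sizes of unsatisfiable sparse perturbations. We call $\phi$ *sparse-robustly sat* if $\operatorname{rob}_s(\phi)>0$.

Clearly $\operatorname{rob}\le\operatorname{rob}_s$. The inequality can be strict.

*Example 1.* On $[-2,2]^3$ consider
$$y^2-1=0\ \wedge\ x-yz=0\ \wedge\ xz=0 .$$
Replacing $xz$ by $xz+\varepsilon y$ removes both solutions. So the margin is zero and the degree test fails.

Now take a small sparse perturbation. The first equation keeps roots $y_\pm$ near $\pm1$. For $y=y_\pm$, the zero set of the second equation contains a connected set running along the whole diagonal $x=\pm z$. These two sets meet in the $(x,z)$-plane. The third function is positive somewhere on the first and negative somewhere on the second. It does not depend on $y$, so it vanishes at a point of their connected union. Hence the system is sparse-robustly sat.

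A *certificate checker* is a terminating algorithm that reads a system and a string, and accepts only if the system is satisfiable. It *covers* a class of systems if it accepts each member together with some string.

Sparse robustness bounds what a purely numerical checker can do. Suppose that a checker uses only the variables of each left-hand side and finitely many strict interval enclosures of its values, and is sound for all continuous functions with these data. Such enclosures survive small sparse perturbations. So every system it accepts is sparse-robustly sat.

Our goal is to find out what it takes to cover this class, by any checker at all.

**Theorem 1.** *There are a constant $\varepsilon_0>0$ and an algorithm that maps each bounded $\mathcal{NTA}$ system $\phi$ to a bounded $\mathcal{NTA}$ system of equations $\phi^*$ such that:*

1. *if $\phi$ is unsatisfiable, then $\phi^*$ is unsatisfiable;*
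2. *if $\phi$ is satisfiable, then $\operatorname{rob}_s(\phi^*)\ge\varepsilon_0$.*

*Up to renaming variables, all equations and bounds of $\phi^*$ come from one fixed finite list. If $\phi$ is polynomial, so is $\phi^*$. On ETR-INV instances the algorithm runs in polynomial time.*

Since the list is fixed, the constant margin is not an effect of scaling. The system $\phi^*$ has more variables than equations.

**Corollary 1.** *For bounded $\mathcal{NTA}$ systems the following are equivalent:*

1. *Satisfiability is decidable.*
2. *Some procedure never gives a wrong answer and terminates on all sparse-robustly sat systems.*
3. *Some certificate checker covers all sparse-robustly sat systems.*

*Proof.* Clearly 1 implies 2. Also 2 implies 3, with the running time as certificate. Given 3, search for a certificate of $\phi^*$ and, in parallel, for an interval refutation of $\phi$. Exactly one search succeeds. ∎

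The problem in item 1 includes testing whether a closed $\mathcal{NTA}$ term equals zero.

**Corollary 2.** *For polynomial systems built from the fixed list, it is $\exists\mathbb R$-hard to distinguish $\operatorname{rob}_s\ge\varepsilon_0$ from unsatisfiability. The systems of this kind with $\operatorname{rob}_s\ge\varepsilon_0$ are covered by a polynomial-time checker with polynomial-size certificates if and only if $\mathsf{NP}=\exists\mathbb R$.*

*Proof.* Hardness and "only if" follow by applying Theorem 1 to ETR-INV. If $\mathsf{NP}=\exists\mathbb R$, all satisfiable polynomial systems have such certificates. ∎

## 4 Method

We relax each equation $P=0$ of the input to $P^2\le L^2t$, where $L$ is a constant and $t$ is a new variable. We then need a robust way to force $t\le0$.

For this we use laws of error propagation, such as: if $|x-y|\le\sqrt t$ and $|x-z|\le\sqrt t$, then $|y-z|<6\sqrt t$. Such laws hold whenever $t>0$. The system $\phi^*$ says that the relaxed equations hold and that one of finitely many such laws fails.

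Consider an unsatisfiable sparse perturbation of $\phi^*$. At every $t$ at which its relaxed equations are solvable, it must obey all the laws. Sparsity forces it to use the same perturbed comparison in every law where that comparison appears. We show that the laws then determine an approximate copy of the real numbers, with their arithmetic and transcendental functions.

A true solution, read in this copy, satisfies the perturbed relaxed equations strictly. So these remain solvable for nearby $t$. By connectedness they are solvable for $t=-1$, which is impossible.

## 5 Robust Encoding

### 5.1 Normal form

A *normal constraint* is one of the following, on pairwise distinct variables:
$$x-y=0,\quad x+y-z=0,\quad xy-z=0,\quad 2x-1=0,$$
$$2y-\exp(x/8)=0,\quad 2y-\cos(x/8)=0 .$$

**Lemma 1.** *From $\phi$ one can compute a non-empty conjunction of normal constraints in variables $x_1,\dots,x_M$ that has a solution in $[0,1]^M$ if $\phi$ is satisfiable, and no real solution otherwise.*

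*Proof.* Write every inequality and bound $g\le0$ as $g+u^2=0$, and name every subterm by a variable. Compute a bound $2^b$ on all values.

Write the argument of each transcendental function as $2^{b+3}(u/8-u'/8)$, and force $u,u'\in[0,1]$ using squares. The addition and doubling formulas determine the function value, by polynomial equations, from $\exp$, $\cos$ and $\sin$ at $u/8$ and $u'/8$. Here $\sin(u/8)$ is the non-negative root $s$ of $s^2+\cos^2(u/8)=1$. Only polynomial equations and the last two normal constraints now remain, and the variables of the latter lie in $[0,1]$.

Write every other variable as $2^{b'}(v-v')$, with $b'$ large enough that $v,v'\in[0,1]$ suffice. Rewrite each polynomial equation as an equality of two sums of monomials. Scale it by a power of $\frac12$ so that all partial results lie in $[0,1]$, and evaluate both sides with the first four normal constraints. ∎

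Polynomial inputs need only the first four constraints. On ETR-INV the bounds are constant, and each constraint grows by a constant factor. Adding unused variables, we may assume that $M$ exceeds any given constant.

### 5.2 Signs

Fix a finite list of terms, each with bounds for its variables. A *sign formula* $\Psi$ is built by binary $\wedge$ and $\vee$ from atoms $Q\ge0$ and $Q\le0$, where each $Q$ is a term from the list with its variables renamed injectively.

A *distortion* $\tilde\Psi$ replaces each $Q$, in all its occurrences, by one continuous function $\tilde Q$. This function must depend only on the variables of $Q$, and must have the sign of $Q$ wherever $|Q|\ge\frac1{10}$.

**Lemma 2.** *There are $\varepsilon_0>0$ and a polynomial-time map from sign formulas $\Psi$ to systems of equations $\Psi^*$, built from a fixed finite list, with these properties. If $\Psi$ is unsatisfiable, so is $\Psi^*$. If all distortions of $\Psi$ are satisfiable, then $\operatorname{rob}_s(\Psi^*)\ge\varepsilon_0$. If $\Psi$ is polynomial, so is $\Psi^*$.*

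*Proof.* Choose a rational $\sigma>0$ with $|\sigma Q|\le\frac1{64}$ for all terms of the list. For each $Q$ in $\Psi$ take new variables $a,b\in[-2,2]$, abbreviate $\nu=a^2+b^2-1$, and impose
$$\nu a-\sigma Q=0,\qquad \nu^2b-\sigma Q=0,\qquad \nu^2\le\tfrac14. \tag{1}$$
For each subformula take a variable $y\in[-1,1]$ and impose:

- $-(1+y)b\le\frac12$ for an atom $Q\ge0$, and $(1+y)b\le\frac12$ for an atom $Q\le0$;
- $(1+y)(1-y_i)\le1$ for $i=1,2$, for a conjunction whose parts have variables $y_1,y_2$;
- $(1+y)(1-y_1)(1-y_2)\le1$ for a disjunction;
- $-y\le0$ for the whole formula.

Finally, replace each inequality $g\le0$ by $g+u=0$ with a new variable $u\in[0,5]$. This is $\Psi^*$.

Consider a solution of $\Psi^*$. If $Q\ne0$, then (1) gives $\nu\neq0$ and $a=\nu b$. Hence $b^2=(1+\nu)/(1+\nu^2)\ge\frac25$. So $|b|>\frac12$, and $b$ has the sign of $Q$. By induction, every subformula with $y\ge0$ is true. Thus $\Psi$ is satisfiable.

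Now consider a sparse perturbation of size below $\varepsilon_0\le\frac1{64}$. Fix $Q$ and values $x$ for its variables. The two perturbed equations of (1) define a map $F_x$ of $(a,b)$. By sparsity it depends on nothing else.

On the circles $\nu=\frac14$ and $\nu=-\frac14$, the map $(\nu a,\nu^2b)$ has sup-norm above $\frac1{32}$ and winding numbers $1$ and $-1$. So $F_x$ has degree $2$ on the annulus $|\nu|<\frac14$. We consider only zeros in this annulus.

Let $A$ be the closed set of those $x$ for which $F_x$ has a zero with $b=0$. Outside $A$, the degree $d(x)$ of $F_x$ on the half $b>0$ is locally constant. Put
$$\tilde Q(x)=\pm\min\{1,\operatorname{dist}(x,A)\},$$
with sign $+$ if $d(x)\ne0$ and sign $-$ otherwise. This function is continuous. The degree on the half $b<0$ is $2-d(x)$, so $F_x$ always has a zero with $\operatorname{sgn}b=\operatorname{sgn}\tilde Q(x)$.

The exact equations (1) have no solution in the compact set where $|Q|\ge\frac1{10}$, $bQ\le0$ and $|\nu|\le\frac14$. For $\varepsilon_0$ small enough, depending only on the list, neither do the perturbed ones. So the functions $\tilde Q$ form a distortion.

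Take a solution of this distortion and, for each $Q$, a zero $(a,b)$ with the sign just described. Set $y=1$ for true subformulas and $y=-1$ for false ones. Each inequality $g\le0$ then holds with $-\frac92\le g\le-\frac3{16}$. So its perturbed equation has a root $u\in[0,5]$, and the perturbed system is satisfiable. ∎

### 5.3 Rules

Let $I=[-1,2]$. We use finitely many *test functions* $P:I^r\to\mathbb R$. They are integer polynomials, the left-hand sides of the two transcendental normal constraints, and two functions $G_1,G_2$ defined next. Among the polynomials are the *base polynomials*
$$Z(x)=x,\qquad E(x,y)=x-y,\qquad H_d(x,y)=2x-y-d\quad(d=0,1).$$

Consider the entire functions
$$g_1(s)=\frac{e^s-1-s}{s^2},\qquad g_2(s)=\frac{\cos s-1+s^2/2}{s^4},$$
and put $G_i(x,y)=y-g_i(x/8)$. For $|s|\le\frac14$, both $g_i$ are 1-Lipschitz with values in $[0,1]$. The doubling formulas give $g_i(s)=T_i(s,g_i(s/2))$, where
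$$T_1(s,y)=\frac14+\frac y2+\frac{sy}4+\frac{s^2y^2}{16},\qquad T_2(s,y)=\frac1{32}+\frac y4-\frac{s^2y}{32}+\frac{s^4y^2}{128}.$$
For $|s|\le\frac14$ and $y\in I$ we have $|\partial_yT_i|\le\frac34$.

Each test function $P$ has *terms* $N_P,w_P$, in its own variables and $t$, such that
$$w_P>0\quad\text{and}\quad|N_P/w_P-P|\le\sqrt t\qquad\text{for }t>0 .$$
If $P$ is a term, take $N_P=P$ and $w_P=1$. For $G_i$ put $s=x/8$, note that $s^4g_i(s)$ is a term, and take
$$w_P=s^4+t^2,\qquad N_P=w_Py-s^4g_i(s)-t^2g_i(0).$$
The error is at most $t^2|s|/(s^4+t^2)\le\sqrt t$.

For a positive integer $c$ let $Q_{P,c}=c^2\,t\,w_P^2-N_P^2$. For $t>0$ we get
$$Q_{P,c}\ge0\ \Rightarrow\ |P|\le(c+1)\sqrt t,\qquad Q_{P,c}\le0\ \Rightarrow\ |P|\ge(c-1)\sqrt t. \tag{2}$$

A *rule* is an inequality $|P_0|\le\sum_{i\ge1}\lambda_i|P_i|$, with rational $\lambda_i\ge0$, that holds whenever all variables lie in $I$. Each $P_i$ is a test function applied to pairwise distinct variables. An *instance* of a test function or rule is an injective renaming of its variables into $x_1,\dots,x_M$.

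Our rules are $|P|\le|P|$ for every test function, together with those named in the proof of Lemma 4. There are finitely many, and they do not depend on $\phi$. That proof also fixes an integer constant $L$, which depends only on the rules. For polynomial $\phi$ we omit the non-polynomial test functions and their rules.

Let $\mathrm{Near}(t,x)$ be the conjunction of $Q_{P,L}\ge0$ over all constraints $P=0$ from Lemma 1. Let $\mathrm{Fail}(t,x)$ be the disjunction of the following formulas:

- **(a)** $Q_{P_0,c_0}\le0\wedge\bigwedge_{i\ge1}Q_{P_i,c_i}\ge0$, for every instance of a rule and all $c_0,c_1,\ldots\in\{1,\dots,L\}$ with $c_0-1>\sum\lambda_i(c_i+1)$;
- **(b)** $P\ge0\wedge P\le0\wedge Q_{P,1}\le0$, for every instance $P$ of a base polynomial.

With $t\in[-1,1]$ and two disjoint blocks of variables $x,x'\in I^M$, put
$$\Psi=\bigl(\mathrm{Near}(t,x)\wedge\mathrm{Fail}(t,x')\bigr)\vee\bigl(\mathrm{Near}(t,x')\wedge\mathrm{Fail}(t,x)\bigr).$$
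This is a sign formula over a fixed list, of size polynomial in $M$. We define $\phi^*=\Psi^*$.

**Lemma 3.** *If $\phi$ is unsatisfiable, so is $\Psi$.*

*Proof.* The normal constraints have no common real solution, so $\mathrm{Near}$ implies $t>0$. Then (a) contradicts its rule by (2), and (b) is false since $P=0$ gives $Q_{P,1}=t$. ∎

### 5.4 Numbers

**Lemma 4.** *For a suitable constant $L$ the following holds. Let $\phi$ be satisfiable, and fix a distortion and a value $t$ such that $\widetilde{\mathrm{Fail}}(t,x)$ is false for all $x\in I^M$. Then some $x\in I^M$ satisfies $\tilde Q_{P,L}(t,x)>0$ for all constraints $P=0$ from Lemma 1.*

*Proof.* The *level* of an instance $P$ at a point $x$ is the least $c\le L$ with $\tilde Q_{P,c}(t,x)\ge0$, or $\infty$ if there is none. It depends only on the variables of $P$. Since (a) is false for the rule $|P|\le|P|$,
$$\tilde Q_{P,c}\ge0\ \Rightarrow\ \tilde Q_{P,c'}>0\qquad\text{for }c+3\le c'\le L. \tag{3}$$

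Different instances are distorted independently. We therefore represent a number by a vector $X\in I^M$, which holds one value for each variable. Let $P$ be a test function of arity $r$, and let $X^1,\dots,X^r\in I^M$. A *placement* is a choice of distinct indices $v_1,\dots,v_r$. Its level is the level of $P(x_{v_1},\dots,x_{v_r})$ at $x_{v_i}=X^i_{v_i}$. Let $\|P(X^1,\dots,X^r)\|$ be the largest level of a placement.

Assign vectors to the variables of a rule. Every placement for $P_0$ extends to an instance of the rule. Since (a) is false,
$$\|P_0\|\le\sum_i\lambda_i\|P_i\|+\sum_i\lambda_i+2, \tag{4}$$
provided the right-hand side is at most $L$. The same inequality holds for levels in a single instance.

Below, $O(1)$ is a bound that depends only on the rules, and not on $L$, $M$, $t$ or the distortion. Finitely many such bounds occur, and we choose $L$ to exceed them all by $3$. The inductions use one observation: if $\lambda<1$, then iterating $u\mapsto\lambda u+O(1)$ from a value $O(1)$ stays $O(1)$, whatever the number of steps.

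*Step 1: dyadic numbers.* Let $\mathbb D$ be the set of dyadic rationals in $[0,1)$. Write each $q\in\mathbb D$ as $q=(d+q')/2$ with $d\in\{0,1\}$ and $q'\in\mathbb D$. If $q\neq0$, then $q'$ has a shorter binary expansion.

We define vectors $X=[q]$ recursively, using the intermediate value theorem:

- If $q=0$, let $X_1$ be a zero of the distortion of $Z(x_1)$.
- If $q\ne0$, let $X_1$ be a zero of the distortion of $H_d(x_1,x_2)$ at $x_2=[q']_2$.
- For $v\ge2$, let $X_v$ be a zero of the distortion of $E(x_1,x_v)$ at $x_1=X_1$.

At such a zero the undistorted polynomial has absolute value below $\frac1{10}$. By induction, $|X_1-q|\le\frac15$ and $|X_v-q|\le\frac3{10}$. So the required sign changes between the ends of $I$ do occur.

Since (b) is false, each of these instances has level $1$ at its zero. The rules $|y-x|\le|x-y|$ and $|y-z|\le|x-y|+|x-z|$ then give $\|E([q],[q])\|=O(1)$.

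For base polynomials $P$ we have the rule $|P(x',y)|\le|P(x,y)|+2|x-x'|$, and its analogue for the second argument. These rules move one argument to an unused index at a cost of $O(1)$. Any two placements are at most four such moves apart, since $M\ge6$. Hence:

$(*)$ If a base polynomial, applied to vectors of the form $[q]$, has level $O(1)$ in one placement, then it has level $O(1)$ in all.

So $\|Z([0])\|=O(1)$ and $\|H_d([q],[q'])\|=O(1)$. For $q=0$ the latter uses the rule $|2x-y|\le2|x|+|y|$.

Call an integer polynomial $P$ *good* if $\|P([q_1],\dots,[q_r])\|=O(1)$ for all zeros $q\in\mathbb D^r$ of $P$. Steps 2 and 3 make any given polynomial good using finitely many rules. We will apply them to finitely many polynomials.

*Step 2: affine polynomials.* Fix an integer linear form $\ell=\sum\ell_ix_i$. Only finitely many polynomials $\ell+k$ with $k\in\mathbb Z$ have a zero $q\in\mathbb D^r$, and we treat them together. For $q=0$ use the rule $|\ell|\le\sum|\ell_i||x_i|$.

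Otherwise write $q_i=(d_i+q_i')/2$ and $k'=2k+\ell(d)$. Then $\ell(q')+k'=0$, and
$$2(\ell(x)+k)=(\ell(x')+k')+\sum_i\ell_iH_{d_i}(x_i,x_i').$$
This identity gives a rule in which $\ell(x')+k'$ has coefficient $\frac12$. By (4) and induction on the binary length, $\ell+k$ is good.

*Step 3: all polynomials.* Consider $xy-z$ at a zero $(q,u,qu)$. For $q=0$ use the rule $|xy-z|\le2|x|+|z|$. Otherwise use the identity
$$2(xy-z)=(x'y-z')+yH_d(x,x')+(dy+z'-2z),$$
with $[q']$ assigned to $x'$ and $[q'u]$ to $z'$. Since $|y|\le2$, it gives a rule in which $x'y-z'$ has coefficient $\frac12$. The other two summands have bounded levels by Steps 1 and 2. By induction $xy-z$ is good.

For a general $P$, name its monomials and their partial products by new variables, copying repeated variables. On $\mathbb D^r$ all these take values in $\mathbb D$. Then $P$ is an affine polynomial plus a combination of polynomials $xy-z$ and $x-y$, with coefficients that are bounded on $I$. The resulting rule shows that $P$ is good.

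*Step 4: approximate zeros.* Consider the instance $E(x_1,x_2)$. By (3), the compact set $\{\tilde Q_{E,1}\ge0\}$ lies in the open set $\{\tilde Q_{E,4}>0\}$. So does its $\omega$-neighbourhood, for some $\omega>0$.

Among the numbers $8^{-n}$, $n\ge1$, there are two, $q<\gamma$, with $|[q]_2-[\gamma]_2|<\omega$. Thus $E([q],[\gamma])$ has level at most $4$ in one placement. By $(*)$, $\|E([q],[\gamma])\|=O(1)$. Apply the rule
$$|y|\le2|x-y|+\tfrac12|4x-\theta y|,$$
which is valid because $1-\theta/4\ge\frac12$ on $I$. Assign $[q],[\gamma],[4q/\gamma]$ to $x,y,\theta$. Since $4x-\theta y$ is good, $\|Z([\gamma])\|=O(1)$.

Now let $P$ be an integer polynomial and let $p\in\mathbb D^r$ satisfy $|P(p)|<\gamma$. As $\gamma$ is a power of two, $P(p)=\pm\theta\gamma$ with $\theta\in\mathbb D$. The polynomials $P\mp\theta y$ are good, so the rules $|P|\le|P\mp\theta y|+2|y|$ give $\|P([p_1],\dots,[p_r])\|=O(1)$.

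For real $a\in[0,1]$ put $\langle a\rangle=[p]$, where $p\in\mathbb D$ is within a fixed small distance of $a$. We choose this distance so that, for the finitely many polynomials used below,
$$|P(a_1,\dots,a_r)|<\gamma/2\ \Rightarrow\ \|P(\langle a_1\rangle,\dots,\langle a_r\rangle)\|=O(1). \tag{5}$$
The number $\gamma$ depends on the distortion, but the bound in (5) does not.

*Step 5: transcendental functions.* In this step a polynomial with rational coefficients stands for a positive integer multiple with integer coefficients. Put $s=x/8$. The properties of $g_i$ and $T_i$ give the rules
$$|G_i(x,y)|\le|y-g_i(0)|+|x|,$$
$$|G_i(x,y)|\le\tfrac34|G_i(x',y')|+|2x'-x|+|y-T_i(s,y')| .$$

Let $a\in[0,1]$, $a_n=2^{-n}a$ and $b_n=g_i(a_n/8)$. For large $n$, the first rule and (5) give $\|G_i(\langle a_n\rangle,\langle b_n\rangle)\|=O(1)$. The second rule and (5) carry this bound from $n+1$ to $n$, with coefficient $\frac34$. So it holds for $n=0$.

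Now assign $\langle b_0\rangle$ to $y'$ in the rules
$$|2y-e^s|\le|2y-1-s-s^2y'|+|G_1(x,y')|,$$
$$|2y-\cos s|\le|2y-1+\tfrac12s^2-s^4y'|+|G_2(x,y')| .$$
Together with (5), they show that $\|P(\langle a_1\rangle,\dots,\langle a_r\rangle)\|=O(1)$ for every normal constraint $P=0$ and each of its solutions in $[0,1]^r$.

Finally, let $a\in[0,1]^M$ solve the conjunction from Lemma 1, and put $x_v=\langle a_v\rangle_v$. Every constraint has level at most $L-3$ at $x$. The claim follows from (3). ∎

### 5.5 Scales

*Proof of Theorem 1.* By Lemmas 2 and 3, it remains to show that every distortion $\tilde\Psi$ is satisfiable when $\phi$ is. Suppose that one is not.

Let $W$ be the set of those $t\in[-1,1]$ for which $\widetilde{\mathrm{Near}}$ is satisfiable in at least one of the two blocks. It is closed by compactness. It contains $1$, since $Q_{P,L}=L^2$ at $t=1$ and a solution. It does not contain $-1$, since there $Q_{P,L}\le-L^2$.

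Let $t\in W$. As $\tilde\Psi$ is unsatisfiable, $\widetilde{\mathrm{Fail}}$ is false throughout the other block. Lemma 4 gives a point of that block at which $\widetilde{\mathrm{Near}}$ holds with strict inequalities. By continuity, the same point works for all nearby $t$. So $W$ is also open in $[-1,1]$, contradicting connectedness. ∎

## 6 Theoretical Characterization

We now ask when sparsity matters. For a pattern with $m$ variables and $n$ equations, consider the condition
$$N(J)=V\quad\text{or}\quad|N(J)|\ge|J|+2(m-n)+2\qquad\text{for every non-empty }J. \tag{S}$$

**Theorem 2.** *Fix a pattern with the Hall property.*

1. *If (S) holds, then $\operatorname{rob}_s=\operatorname{rob}$ for every continuous system with this pattern.*
2. *If (S) fails, then some continuous system with this pattern and one inequality has $\operatorname{rob}=0<\operatorname{rob}_s$. Moreover, there are polynomial systems with this pattern whose margins tend to $0$ while their sparse margins stay above a positive constant.*

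Without the Hall property both margins are zero. Indeed, approximate an over-constrained subsystem by polynomials and add generic small constants. By Sard's theorem it then has no solution.

Condition (S) can be tested in polynomial time. For each equation $j$ and each variable $v\notin S_j$, take the equations that avoid $v$ and add $2(m-n)+2$ copies of equation $j$. Then test for a matching that covers them all.

For square systems, (S) asks for two spare variables. When it holds, the degree-based algorithm of [8] succeeds on every sparse-robustly sat $\mathcal{NTA}$ system. For example, the periodic three-point pattern $S_j=\{j-1,j,j+1\}$ modulo $n$ satisfies (S). The tridiagonal pattern with $n\ge3$ does not.

For general square patterns, no numerical checker in the sense of Section 3 can close the gap:

**Theorem 3.** *The set of sparse-robustly sat square systems of polynomial equations and inequalities is not recursively enumerable. In particular, no certificate checker accepts exactly these among the square polynomial systems.*

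Sections 6.1 and 6.2 prove the two parts of Theorem 2. Section 6.3 proves Theorem 3.

### 6.1 Patterns for which the margins agree

Assume (S), and put $k=m-n$. Take an unsatisfiable perturbation $f',g'$ of size below $\varepsilon$. Replacing $g_i'$ by $g_i+\|g_i'-g_i\|_\infty$ keeps it unsatisfiable and makes the inequalities sparse. Let $K$ be the compact set they define.

We make the equations sparse one at a time, keeping the size below $\varepsilon$ and keeping $f'$ free of zeros on $K$. Suppose that $f_1',\dots,f_{j-1}'$ are sparse. Put $S_i'=S_i$ for $i<j$ and $S_i'=V$ for $i>j$. For $i\ne j$ we may replace $f_i'$ by a nearby polynomial in the variables $S_i'$, and add a small affine function $a_i$ of these variables.

We claim that, for almost all $(a_i)$, distinct common zeros of the $f_i'$ with $i\neq j$ differ on $S_j$.

Fix $T$ with $S_j\subseteq T\subsetneq V$, and let $J=\{i\le j:S_i\subseteq T\}$. The pairs $(x,x')$ that agree exactly on $T$ form a manifold of dimension $2m-|T|$. By (S),
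$$2m-|T|\le2m-|J|-2k-2=2n-|J|-2 .$$
Being a pair of zeros imposes $n-1$ equations on $x$ and $n-|J|$ further equations on $x'$. Their number $2n-|J|-1$ exceeds the dimension.

An affine function takes independent values at two distinct points. So, with the $a_i$ as additional unknowns, these equations define a submanifold of dimension smaller than that of the space of all $(a_i)$. Its projection to that space has measure zero. There are finitely many $T$, and the claim follows.

Choose such small $a_i$, and let $Y=\{x\in K:f_i'(x)=0\text{ for all }i\ne j\}$. Projection to the variables $S_j$ is injective on the compact set $Y$, so it is a homeomorphism onto its image. Hence the restriction of $f_j'-f_j$ to $Y$ is a continuous function of the variables $S_j$.

Extend it by Tietze's theorem to a function $h$ of these variables with $\|h\|_\infty<\varepsilon$. Then $f_j+h$ is sparse and equals $f_j'$ on $Y$, where it has no zero. This completes the step, and proves part 1. ∎

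### 6.2 Patterns for which the margins differ

Assume that (S) fails. We generalize Example 1.

*Doubling the pattern.* For $W\subseteq V$ put $\delta(W)=|W|-|\{i:S_i\subseteq W\}|$. This function is submodular, and it is non-negative by the Hall property. Among the proper subsets of $V$ that contain some $S_i$, choose $T$ with minimal $\delta(T)$. Then $\delta(T)\le2k+1$, where $k=m-n$.

Fix $j$ with $S_j\subseteq T$, and define $\delta'$ like $\delta$ but without equation $j$. We claim that
$$\delta'(W\cap T)\le2\delta'(W)\qquad\text{for all }W\subseteq V. \tag{6}$$
This is clear if $W$ contains no $S_i$ with $i\ne j$. For $W=V$ it reads $\delta(T)+1\le2k+2$. Otherwise $\delta'(W)\ge\delta(W)\ge\delta(T)$, and submodularity gives
$$\delta'(W\cap T)\le\delta'(W)+\delta(T)-\delta(W\cup T)\le2\delta'(W).$$

Take two copies of the pattern without equation $j$. Identify the variables in $T$, and also the equations with $S_i\subseteq T$. A set of variables of this *double* is a pair $W_1,W_2$ with $W_1\cap T=W_2\cap T$. Its size minus the number of equations it contains is
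$$\delta'(W_1)+\delta'(W_2)-\delta'(W_1\cap T),$$
which is non-negative by (6). So the double has the Hall property. Let $\mathbb R^D$ be its space of variables, with projections $p_1,p_2$ onto $\mathbb R^V$.

*The system.* Choose generic linear forms $\ell_i^1,\ell_i^2$ in the variables $S_i$ for $i\ne j$, subject to $\ell_i^1=\ell_i^2$ when $S_i\subseteq T$. They give independent forms on $\mathbb R^D$. Complete these to an invertible linear map $\Lambda$ of $\mathbb R^D$.

Choose also a generic form $\ell$ in the variables $S_j$, scaled so that $|\ell(x)|\le\|x\|_\infty$. By the Hall property, $\ell$ is independent of the forms of either copy. So there are $v_1,v_2\in\mathbb R^V$ with
$$\ell_i^a(v_a)=0\quad(i\neq j,\ a=1,2),\qquad\ell(v_1)=3,\qquad\ell(v_2)=-3 .$$

Let $K_a$ be the closed 1-neighbourhood of the segment $[0,v_a]$ in the sup-norm. Choose $b\in\mathbb R^V$, zero on $T$, such that $K_1$ and $K_2+b$ have disjoint projections to every coordinate outside $T$. On a box containing both sets, define:

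- for $i\ne j$, a continuous function $f_i$ of the variables $S_i$ that equals $\ell_i^1(x)$ on $K_1$ and $\ell_i^2(x-b)$ on $K_2+b$;
- $f_j=\ell-\max\{-1,\min\{1,\ell\}\}$;
- the inequality $\operatorname{dist}\bigl(x,[0,v_1]\cup([0,v_2]+b)\bigr)-1\le0$.

We have $f_j\ge0$ on $K_1$ and $f_j\le0$ on $K_2+b$. Adding $\varepsilon$ on the first set and $-\varepsilon$ on the second removes all solutions. So the margin is zero.

*The sparse margin.* Suppose that $f_i+h_i$ is an unsatisfiable sparse perturbation of small size $\varepsilon<\frac12$. Extend each $h_i$ to $\mathbb R^V$ by clamping coordinates to the box.

Obtain $F$ from $\Lambda$ by adding $h_i(p_1z)$ to the component $\ell_i^1$ and $h_i(p_2z+b)$ to the component $\ell_i^2$. For an identified equation the two expressions agree by sparsity, and we add only one. Likewise
$$u(z):=(f_j+h_j)(p_1z)=(f_j+h_j)(p_2z+b).$$
For $\varepsilon$ small enough, every zero of $F-\Lambda z_0$ lies within $\frac12$ of $z_0$, for all $z_0$.

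Choose $z_1$ with $p_1z_1=v_1$, and let $\Omega$ be a large ball. If $z$ is a zero of $F-s\Lambda z_1$ with $0\le s\le1$, then $p_1z$ satisfies all perturbed constraints other than equation $j$. So $u(z)\ne0$. Hence
$$\deg(F-s\Lambda z_1,\ \Omega\cap\{u<0\})$$
does not depend on $s$. It vanishes at $s=1$, because $u>0$ within $\frac12$ of $z_1$. Thus $F$ has degree zero on $\Omega\cap\{u<0\}$.

The second copy shows in the same way that $F$ has degree zero on $\Omega\cap\{u>0\}$. But these two degrees add up to $\deg(F,\Omega)=\pm1$. This contradiction shows that the sparse margin is positive.

Finally, a sparse change of size $\eta$ moves both margins by at most $\eta$. So polynomial approximations of this system prove the last claim of Theorem 2. ∎

### 6.3 Square systems

We reduce from unsolvability over $\mathbb Z$. The unknown integers will be winding numbers of the zero curves of equations in two variables.

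*Integer constraints.* Every Diophantine equation can be rewritten using constraints
$$w_a=1,\qquad w_a=w_b,\qquad w_a+1=w_b,\qquad w_aw_b=w_c$$
on distinct unknowns. Addition is eliminated by Robinson's identity [20],
$$(1+xz)(1+yz)-\bigl(1+z^2(1+xy)\bigr)=z(x+y-z),$$
applied to both $(x,y,z)$ and $(x+1,y,z+1)$.

So we have unknowns $w_1,\dots,w_r$ and constraints $\pi_c(w)=\pi_c'(w)$ for $c=1,\dots,C$. Each side has the form $\prod_i(k_iw_i+l_i)$ with $k_i,l_i\in\{0,1\}$. We may assume that $r$ is even.

*The annulus.* For $z=(x,y)\in\mathbb R^2$ put $\rho=x^2+y^2-4$. Let $\tau=1/(2r)$, and
$$D=\{|\rho|\le\tau\}\cup N,\qquad N=\{\tau\le|\rho|\le3,\ |y|\le\tfrac12\}.$$
Split $N$ by the signs of $x$ and $\rho$ into $N_1,\dots,N_4$: outer left, inner left, inner right and outer right.

Put $\lambda(u)=\max\{0,\min\{1,u+\frac12\}\}$. Let $\alpha=\lambda(-x)+\lambda(r\rho)$, which equals $2,1,0,1$ on $N_1,\dots,N_4$. Let $\beta=\lambda(-x)$ for $y\ge0$ and $\beta=0$ for $y<0$. As a map to $\mathbb R/\mathbb Z$, $\beta$ is continuous on $D$, vanishes on $N$, and gains $1$ in each counterclockwise turn. So along a path in $D$ with both ends in $N$, the increments $\Delta\alpha$ and $\Delta\beta$ are integers.

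Fix a map $\kappa:(\mathbb R/\mathbb Z)^r\to S^r\subseteq\mathbb R^{r+1}$ of degree one that sends all points with a zero coordinate to one point $e$. Take it semialgebraic over $\mathbb Q$ on the unit cube. For $\pi=\prod_i(k_iw_i+l_i)$ put
$$u_\pi(z_1,\dots,z_r)=\kappa\bigl((k_i\beta(z_i)+l_i\alpha(z_i))_{i\le r}\bigr).$$
This equals $e$ whenever some $z_i\in N$.

*The system.* Take one more variable $s$, and put
$$\mu_c=1-(s-4c)^2-\sum_i\rho_i^2,\qquad\mu=\prod_c\mu_c .$$
On the disjoint compact sets $R_c=D^r\times[4c-\frac32,4c+\frac32]$ define
$$U=\lambda(s-4c)\,u_{\pi_c}+(1-\lambda(s-4c))\,u_{\pi_c'} .$$
In the Euclidean norm, $|U|=1$ unless $|s-4c|<\frac12$ and all $|\rho_i|<\tau$. In that case $\mu_c>\frac12$.

By Weierstrass' theorem, there is a rational polynomial map $P$ with $|P-U|\le\frac14$ on all $R_c$. We can find one by enumeration and Tarski's decision procedure. Then
$$|P|\ge\tfrac34\qquad\text{on }R_c\cap\{\mu_c\le\tfrac12\}. \tag{7}$$
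On the box $[-3,3]^{2r}\times[2,4C+2]$, our system is
$$\rho_i^2y_i=0\ \ (i\le r),\qquad\mu P=0,\qquad\rho_i^2\le9\ \ (i\le r),\qquad|P|^2\ge\tfrac14 .$$
It has $2r+1$ variables and $2r+1$ equations. The last $r+1$ equations contain all variables.

Take paths $\gamma_i:[0,1]\to D$ with ends in $N$, with $\Delta\alpha=1$ and $\Delta\beta=w_i$. Pull $U$ and $P$ back to the box $B_c=[0,1]^r\times[4c-\frac32,4c+\frac32]$. On the side faces $U=e$. On the top and bottom faces, $U$ has degrees $\pi_c(w)$ and $\pi_c'(w)$ relative to their boundaries. Since $|P-U|<|U|$ on $\partial B_c$,
$$\deg(P,\operatorname{int}B_c)=\pm\bigl(\pi_c(w)-\pi_c'(w)\bigr). \tag{8}$$

*An integer solution $w$ makes the sparse margin zero.* Let $0<\eta<\tau$. Read $z_i$ as a complex number, and replace $\rho_i^2y_i$ by
$$(\rho_i^2+\eta^2)\operatorname{Im}\bigl(z_i\,e^{-2\pi\mathrm i\,w_i\lambda(\rho_i/\eta)}\bigr).$$
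This change is sparse and has size $O(\eta^2)$. In $|\rho_i|\le3$, the new zero set consists of two disjoint arcs in $D$, each parametrized by $\rho_i$. Traversed outwards, both have $\Delta\alpha=1$ and $\Delta\beta=w_i$.

Choose one arc for each $i$, and use $(\rho_1,\dots,\rho_r,s)$ as coordinates. The zero set of $\mu$ then consists of $C$ disjoint round spheres. By (7) and (8), $P$ is non-zero and of degree zero on each of them.

Around each sphere take a shell so thin that $P\neq0$ and $|\mu P|<\eta$ on it. On both boundary spheres $\mu P$ has degree zero. By Hopf's theorem, these boundary values extend over the shell without zeros and with norm below $\eta$. Make this replacement for all choices of arcs, leaving $\mu P$ unchanged on the rest of the products of arcs. Extend the correction to the box by Tietze's theorem.

Outside the shells $\mu\ne0$, and the last inequality excludes $P=0$. So the perturbed system is unsatisfiable. Its size tends to $0$ with $\eta$.

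*Without integer solutions the sparse margin is positive.* Suppose that a sparse perturbation of sufficiently small size is unsatisfiable. Let $h_i(z_i)$ be the perturbed $\rho_i^2y_i$, and let $A=\{|\rho|\le2\}$. We may assume that $h_i$ is smooth, with $0$ a regular value both on $A$ and on $\partial A$.

Outside $D$ we have $|\rho^2y|\ge\tau^2/2$ on $A$. So the zero set of $h_i$ in $A$ is a compact curve in $D$, with endpoints in $N$. Orient it with the positive side on its left.

Along each arc $N_a\cap\partial A$, the function $h_i$ changes sign in the same direction as $y$. Counted with signs, the curve therefore enters $A$ once in each of $N_1,N_3$ and leaves once in each of $N_2,N_4$. So some component $\gamma_i$ joins $N_1\cup N_3$ to $N_2\cup N_4$, and has $\Delta\alpha=\pm1$. Traverse it so that $\Delta\alpha=1$, and put $w_i=\Delta\beta$.

The vector $w$ violates some constraint $c$. By (8), $P$ has degree $d\ne0$ on $B_c$. By (7), all its zeros in $B_c$ lie in $\{\mu_c>\frac12\}$. Also $\mu_c<-1$ on $\partial B_c$. Thus $\mu_cP$ has degree $d$ on $\{\mu_c>\frac14\}$, and degree $(-1)^{r+1}d=-d$ on $\{\mu_c>-\frac14\}$. Its degree on $\Omega=\{|\mu_c|<\frac14\}$ is therefore $-2d$.

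On $B_c$ the other factors of $\mu$ are below $-1$. So $\mu P$ also has non-zero degree on $\Omega$, and $|\mu P|\ge\frac3{16}$ on $\partial\Omega$. This bound does not depend on the paths, so the perturbed $\mu P$ has a zero in $\Omega$.

At this zero all $h_i$ vanish. Moreover $\rho_i^2\le4$ and $|P|^2\ge\frac9{16}$, so the perturbed inequalities hold. This is a contradiction.

Hence the system is sparse-robustly sat exactly when the Diophantine equation is unsolvable. Theorem 3 follows. ∎

## 7 Related Work

The closest work is that of Lipparini and Ratschan [14] and of Franek, Ratschan and Zgliczynski [8]. Both allow a perturbation to depend on all variables. In [14] the pattern guides the search for a certificate and rules out over-constrained subsystems. Theorem 2 identifies the patterns for which their notion of robustness loses nothing by ignoring this information.

Franek and Krčál [7] express ordinary robust satisfiability as an extension problem for maps into spheres. They prove undecidability when the dimension is at least $2n-2$, and [8] derives from this a limitation of oracle-based procedures. These results do not apply to square systems, where the degree suffices. Theorem 3 also starts from Hilbert's tenth problem, but obtains its integers from the sparsity of the equations.

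Jahedi, Sauer and Yorke [13] study smooth systems with a prescribed pattern. They show that, for almost every such system, robustness of solutions is governed by the generic rank of the pattern. Our results concern all systems, including those with singular solutions. The dimension count in Section 6.1 is the one behind Whitney's embedding theorem [21], applied to the solution set of all equations but one.

The $\delta$-decision procedures of Gao, Avigad and Clarke [10] place the gap on the unsatisfiable side. For constraints from a fixed list that problem is in $\mathsf{NP}$, since an approximate solution can be guessed. Corollary 2 shows that a constant sparse margin on the satisfiable side leaves the full difficulty of $\exists\mathbb R$.

Exact methods for transcendental constants and for the real exponential field [19,15,2] rest on Schanuel's conjecture. Our proofs do not use it. A recent practical approach to these theories is [9].

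The proof of Lemma 4 borrows three ideas. Error control by contraction goes back to Hyers [11]. Checking an approximate computation against functional equations comes from program self-testing [3,5]. Tying together functions that see different variables is familiar from Henkin quantifiers and games of incomplete information [12,18]. Here there is no exact arithmetic or equality to test against, and the perturbation chooses the scale of precision. Step 1 and the connectedness argument of Section 5.5 deal with these two difficulties.

## 8 Conclusions

Whether a perturbation may introduce new variables changes what robustness means for certification. If it may not, every bounded $\mathcal{NTA}$ system has an equisatisfiable encoding that is either unsatisfiable or has a constant sparse margin. A completeness theorem for this class would decide all bounded systems. For patterns with the Hall property, condition (S) marks exactly where the two notions agree on all continuous systems. Outside it, even square polynomial systems with inequalities can be robust for reasons that no numerical checker captures in full.

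Two questions remain open. We do not know whether Theorem 1 holds with square output systems. We also do not know which patterns violating (S) admit a polynomial system with $\operatorname{rob}=0<\operatorname{rob}_s$, as in Example 1.
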